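\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}

\newtheorem{Theorem}{Theorem}\newtheorem{Lemma}{Lemma}\newtheorem{Proposition}{Proposition}\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}\newtheorem{Definition}{Definition}\newtheorem{Remark}{Remark}\newtheorem{Example}{Example}
\newcommand{\ii}{\mathbf i}\newcommand{\ee}{{\rm e}}\newcommand{\C}{\mathbb C}
\newcommand{\LL}{\mathcal L}\newcommand{\ER}{\mathcal{ER}}\newcommand{\nh}{\widehat n}\newcommand{\nm}{\underline n}
\newcommand{\re}{\operatorname{Re}}\newcommand{\diag}{\operatorname{diag}}\newcommand{\simlog}{\sim_\lambda^{\log}}

\begin{document}

\title{Necessary and sufficient conditions on the preconditioner for the spectral distribution of non-Hermitian multilevel block Toeplitz matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
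We study the eigenvalues of $T_n^{-1}(g)T_n(f)$, where $T_n(f),T_n(g)$ are $k$-level block Toeplitz matrices with $s\times s$ matrix-valued symbols. Donatelli, Garoni, Mazza, Serra-Capizzano and Sesana proved that they are distributed as $h=g^{-1}f$ when $f,g$ are bounded, the convex hull of the essential numerical range of $g$ avoids zero, and $h$ is in the Tilli class (its essential range is bounded, with empty interior and connected complement). We keep the condition on $h$, allow $f,g\in L^1$, and characterize the preconditioners. Let $g$ be invertible a.e., with $T_n(g)$ invertible for large $n$. The distribution holds for all such $f$, and under all perturbations of $T_n(f)$ of trace-norm $o(n_1\cdots n_k)$, if and only if $\log|\det g|$ is integrable and $|\det T_n(g)|$ obeys the first Szeg\H o limit theorem. Without perturbations, and with test functions of logarithmic growth, the same condition is necessary and sufficient for $s\ge2$, and a relative version of it is so for $s=1$. Every sectorial trigonometric polynomial qualifies, whatever its zeros, while the distribution can fail for a bounded sectorial $g$. Finally, let $g,h$ be smooth and $\re g\ge|q|^2I$, where the trigonometric polynomial $q$ does not vanish identically on any line parallel to a coordinate axis. Then the spectra are uniformly bounded and there are $O(n_1\cdots n_k/\min_jn_j)$ outliers with respect to the polynomial hull of the essential range of $h$. This order is sharp.
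\end{abstract}

\section{Introduction}\label{sec1}

We write $\mathcal M_s$ for the complex $s\times s$ matrices and $\tau$ for the Lebesgue measure on $I_k:=(-\pi,\pi)^k$, normalized to have total mass one. Functions on $I_k$ are extended periodically, and continuity and smoothness refer to the extension. A function $f:I_k\to\mathcal M_s$ is in $L^p(k,s)$ when its entries are in $L^p(I_k)$. Given $f\in L^1(k,s)$ and $n\in\mathbb N^k$, the multilevel block Toeplitz matrix with symbol $f$ is
\[
T_n(f):=[\widehat f_{i-j}]_{i,j\in\Lambda_n},\qquad \widehat f_j:=\int f(x)\ee^{-\ii\langle j,x\rangle}d\tau(x),\qquad \Lambda_n:=\prod_{t=1}^k\{1,\dots,n_t\}.
\]
Its order is $N:=s\nh$, where $\nh:=n_1\cdots n_k$.

When a system with matrix $T_n(f)$ is preconditioned by $T_n(g)$, one expects the spectrum of $T_n^{-1}(g)T_n(f)$ to be described by $h:=g^{-1}f$. For real $f$ and positive $g$ this is classical \cite{ergodic}. In the non-Hermitian case some restriction on $h$ is needed, as $g=1$, $f=\ee^{\ii x}$ shows. For $g=1$ and bounded $f$, Tilli \cite{Tilli99} proved the distribution when the essential range of $f$ has empty interior and connected complement, and the block case was settled in \cite{DNS}. Localization results for sectorial symbols are in \cite{ST,HST}, and clustering for scalar rational symbols with zeros, under circulant-type preconditioning, is in \cite{CPS}. Non-Hermitian perturbations of Hermitian sequences are treated in \cite{GoS,BS}, and a recent result for special block tridiagonal symbols is \cite{AT}.

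To our knowledge, the most general distribution theorem for non-Hermitian Toeplitz preconditioners is still that of Donatelli, Garoni, Mazza, Serra-Capizzano and Sesana \cite{DGMSS}, recalled below as Theorem \ref{old}. Its hypotheses force $T_n(g)$ and $T_n^{-1}(g)$ to be uniformly bounded. They therefore exclude the main use of band preconditioning, in which $g$ reproduces the zeros of $f$. On the basis of their experiments, the authors of \cite{DGMSS} suggested that zeros of $g$ should be allowed, and they pointed to spectral localization and the number of outliers as open matters. Our contributions are the following.
\begin{itemize}
\item A characterization of the preconditioners (Theorem \ref{main}). For integrable symbols with $h$ in the Tilli class, the distribution holds whenever $g$ satisfies the first Szeg\H o limit theorem with a finite limit. This condition is also necessary if the conclusion is required for all such $f$ and all small trace-norm perturbations. We also characterize the unperturbed conclusion with test functions of logarithmic growth.
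\item Explicit criteria (Corollary \ref{cor}). They include all sectorial trigonometric polynomials and all a.e.\ invertible one-level trigonometric polynomials with $\|T_n^{-1}(g)\|\le\ee^{o(n)}$. The criterion in terms of $\re g$ is optimal (Proposition \ref{sharp}), and sectoriality alone does not suffice (Example \ref{counter}).
\item Uniformly bounded spectra and a sharp count of the outliers for a class of smooth symbols in which $g$ may vanish (Theorem \ref{outliers}). This proves the bound $O(\sqrt{\nh})$ observed in the 2-level experiments of \cite{DGMSS}.
\end{itemize}
The proof in \cite{DGMSS} compares traces of powers, which requires norm bounds. We work with determinants instead, following the approach of Widom \cite{Widom} to non-preconditioned Toeplitz matrices.

Section \ref{det} studies the determinant condition, and Section \ref{spec} contains the main theorem. Section \ref{loc} deals with localization and outliers. In Section \ref{app} we return to the test cases of \cite{DGMSS} and give the counterexample.

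We close this section with some notation. We put $\nm:=\min_jn_j$, and $n\to\infty$ means $\nm\to\infty$. The spectral norm is $\|\cdot\|$, the trace-norm is $\|\cdot\|_1$, $\re A:=(A+A^*)/2$, and $\|a\|_{L^1}:=\int\|a\|d\tau$. With $v(x):=[\ee^{-\ii\langle j,x\rangle}]_{j\in\Lambda_n}$, and with $U(x):=\sum_ju_j\ee^{\ii\langle j,x\rangle}$ for $u=[u_j]_{j\in\Lambda_n}\in\C^N$, we have
\begin{equation}\label{rep}
T_n(a)=\int vv^*\otimes a\,d\tau,\qquad u^*T_n(a)u=\int U^*aU\,d\tau .
\end{equation}
Hence $\|T_n(a)\|_1\le N\|a\|_{L^1}$ and $\|T_n(a)\|\le\operatorname{ess\,sup}\|a\|$. We set
\[
K_n(a,b):=T_n(ab)-T_n(a)T_n(b),
\]
and recall that $\|K_n(a,b)\|_1=o(N)$ for bounded $a,b$ \cite[Proposition 2]{DGMSS}. For $y\in\mathbb R^k$, the \emph{grid through $y$} consists of the points $x_j:=y+2\pi(j_1/n_1,\dots,j_k/n_k)$, $j\in\Lambda_n$. The vectors $v(x_j)/\sqrt{\nh}$ form an orthonormal basis. Schur forms and singular value decompositions of measurable functions are always chosen measurably (see \cite{Azoff}).

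\section{Determinant results for $T_n(g)$}\label{det}

For a matrix $A$ of order $N$, a number $\delta>0$ and $a\in L^1(k,s)$, define
\[
\ell(A):=\frac1N\log|\det A|,\qquad \Delta_\delta(A):=\frac1N\sum_{j=1}^N\log^+\frac{\delta}{\sigma_j(A)},\qquad \LL(a):=\frac1s\int\log|\det a|\,d\tau\in[-\infty,\infty).
\]

\begin{Definition}
A symbol $g\in L^1(k,s)$ is \emph{regular} if $\LL(g)>-\infty$ and $\ell(T_n(g))\to\LL(g)$ as $n\to\infty$. It is \emph{sectorial} if, for some $\omega$ with $|\omega|=1$, the matrix $\re(\omega g)$ is positive semidefinite a.e.\ and positive definite on a set of positive measure.
\end{Definition}

Sectoriality is the notion used in \cite{ST,DGMSS}; by \eqref{rep}, it makes every $T_n(g)$ invertible. A regular $g$ is invertible a.e., and $T_n(g)$ is then invertible for large $n$.

As usual, $\{A_n\}\sim_\sigma a$ means that $\frac1N\sum_jF(\sigma_j(A_n))\to\frac1s\int\sum_iF(\sigma_i(a))d\tau$ for every continuous $F$ with compact support. Tilli \cite{Tilli98} proved that $\{T_n(a)\}\sim_\sigma a$ for all $a\in L^1(k,s)$, and that the same relation holds for the eigenvalues when $a$ is Hermitian. Mirsky's inequality $\sum_j|\sigma_j(A+E)-\sigma_j(A)|\le\|E\|_1$ \cite{Bhatia} gives $\{T_n(a)+E_n\}\sim_\sigma a$ whenever $\|E_n\|_1=o(N)$.

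\begin{Lemma}\label{ui}
Let $a\in L^1(k,s)$, $\{A_n\}\sim_\sigma a$ and $\|A_n\|_1=O(N)$. Then $\limsup_n\ell(A_n)\le\LL(a)$. Moreover, $\ell(A_n)\to\LL(a)>-\infty$ if and only if
\begin{equation}\label{UI}
\lim_{\delta\to0}\limsup_{n\to\infty}\Delta_\delta(A_n)=0 .
\end{equation}
\end{Lemma}
\begin{proof}
The singular values have bounded means, so the distribution relation extends to continuous $F(t)=o(t)$. Hence $\ell_\delta(A_n):=\frac1N\sum_j\log\max(\sigma_j(A_n),\delta)$ converges to the corresponding integral $\LL_\delta(a)$, which decreases to $\LL(a)$ as $\delta\to0$. The identity $\ell=\ell_\delta-\Delta_\delta$ gives the first assertion, and also
\[
\limsup_n\Delta_\delta(A_n)=\LL_\delta(a)-\liminf_n\ell(A_n).
\]
If $\LL(a)=-\infty$, the right-hand side is $+\infty$ for every $\delta$. Otherwise it tends to $\LL(a)-\liminf_n\ell(A_n)$ as $\delta\to0$.
\end{proof}

\begin{Proposition}\label{criteria}
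A symbol $g\in L^1(k,s)$ is regular in each of the following cases.
\begin{itemize}
\item[\rm(i)] For some $|\omega|=1$, the function $p:=\re(\omega g)$ is positive semidefinite a.e.\ and $\log\det p\in L^1$. In particular, this holds for every sectorial trigonometric polynomial.
\item[\rm(ii)] $g$ is a trigonometric polynomial, $\det g\not\equiv0$, and $\log^+\|T_n^{-1}(g)\|=o(\nm)$.
\end{itemize}
For $k=1$, a trigonometric polynomial is regular if and only if it satisfies {\rm(ii)}.
\end{Proposition}
\begin{proof}
We use the standard fact that $\log|q|\in L^1$ for every scalar trigonometric polynomial $q\not\equiv0$. Applied to $q=\det p$, it justifies the second sentence of (i).

(i) Let $u$ be a unit eigenvector of $T_n(p)$ with eigenvalue $\lambda$. By \eqref{rep} and Jensen's inequality, $\log\lambda\ge\int U^*(\log p)U\,d\tau$. As $u$ runs through an orthonormal eigenbasis, the matrices $U(x)U(x)^*$ add up to $\nh I_s$. Summing gives $\ell(T_n(p))\ge\LL(p)$, so $p$ is regular by Lemma \ref{ui}. The Fan--Hoffman inequality $\sigma_j(A)\ge\lambda_j(\re A)$ \cite[Proposition III.5.1]{Bhatia} yields $\Delta_\delta(T_n(g))\le\Delta_\delta(T_n(p))$. Thus \eqref{UI} holds for $T_n(g)$.

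(ii) On the grid through $y$, form $C_n(y):=\frac1{\nh}\sum_jv(x_j)v(x_j)^*\otimes g(x_j)$. This matrix is unitarily similar to the block diagonal matrix with blocks $g(x_j)$. Its $i$-th block row equals that of $T_n(g)$ whenever $i-l\in\Lambda_n$ for all $l$ with $\widehat g_l\ne0$. Hence the two matrices differ by rank at most $CN/\nm$, with $C$ depending only on $g$. By interlacing of singular values, for $\delta\le1$,
\[
\Delta_\delta(T_n(g))\le\frac C{\nm}\log^+\|T_n^{-1}(g)\|+\Delta_\delta(C_n(y)).
\]
The average over $y$ of the last term is $\frac1s\int\sum_i\log^+(\delta/\sigma_i(g))d\tau$, which tends to $0$ with $\delta$ because $\LL(g)>-\infty$. This proves \eqref{UI}.

The converse for $k=1$ follows from \eqref{UI} and $\Delta_\delta(T_n(g))\ge\frac1{sn}\log^+(\delta\|T_n^{-1}(g)\|)$.
\end{proof}

No condition on the real part alone can improve on (i).

\begin{Proposition}\label{sharp}
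Let $p\in L^1(k,s)$ be positive semidefinite a.e., with $\log\det p\notin L^1$. There is a measurable $\varepsilon:I_k\to\{-1,1\}$ such that $g:=p+\ii\varepsilon I_s$ is not regular, although $\|g^{-1}\|\le1$ a.e.
\end{Proposition}
\begin{proof}
Partition $I_k$ into sets $S_1,S_2,\dots$ such that $\int_{R_j}\log\det p\,d\tau=-\infty$ for every tail $R_j:=\bigcup_{l\ge j}S_l$. If $\det p=0$ on a set of positive measure, it suffices to give each $S_l$ a part of that set of positive measure. Otherwise take $S_l:=\{l-1\le\log^+(1/\det p)<l\}$.

Suppose that $\varepsilon$ has been defined outside $R_j$. Let $g_j$ equal $p+\ii\varepsilon I_s$ outside $R_j$ and $p$ on $R_j$. Then $\LL(g_j)=-\infty$, so Lemma \ref{ui} provides $n^{(j)}$, larger than $n^{(j-1)}$ in every component, with $\ell(T_{n^{(j)}}(g_j))\le-j$. By Lyapunov's convexity theorem \cite[Theorem 5.5]{RudinFA}, $S_j$ can be split into two parts over which finitely many prescribed functions have equal integrals. We can therefore define $\varepsilon=\pm1$ on $S_j$ so that $T_{n^{(j)}}(\varepsilon1_{S_j})=0$.

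At the end of the construction, $T_{n^{(j)}}(\varepsilon1_{S_l})=0$ for all $l\ge j$, since it is a submatrix of $T_{n^{(l)}}(\varepsilon1_{S_l})$. Hence $T_{n^{(j)}}(g)=T_{n^{(j)}}(g_j)$ and $\ell(T_{n^{(j)}}(g))\to-\infty$. Finally, $g^*g=p^2+I_s\ge I_s$.
\end{proof}

\section{Spectral distribution results for $\{T_n^{-1}(g)T_n(f)\}_{n\in\mathbb N^k}$}\label{spec}

For a measurable $h:I_k\to\mathcal M_s$, let $\mu_h$ be the probability measure defined by $\int Fd\mu_h=\frac1s\int\sum_iF(\lambda_i(h))d\tau$. Its support is the essential range $\ER(h)$.

\begin{Definition}
The function $h$ is in the \emph{Tilli class} if $\ER(h)$ is bounded, has empty interior and has connected complement. We write $\{X_n\}\sim_\lambda h$ if
\begin{equation}\label{distr}
\lim_{n\to\infty}\frac1N\sum_{j=1}^NF(\lambda_j(X_n))=\int F\,d\mu_h
\end{equation}
for all continuous $F:\C\to\C$ with compact support. We write $\{X_n\}\simlog h$ if \eqref{distr} holds for all continuous $F$ with $F(z)=O(\log|z|)$ at infinity.
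\end{Definition}

Only the eigenvalues of a function in the Tilli class have to be bounded; its entries need not even be integrable. The relation $\simlog$ implies $\sim_\lambda$, and the two coincide when the spectra are uniformly bounded, as they are in the following result.

\begin{Theorem}[{\cite[Theorem 5]{DGMSS}}]\label{old}
Let $f,g\in L^\infty(k,s)$, and suppose that $0$ is outside the convex hull of the essential numerical range of $g$. If $h=g^{-1}f$ is in the Tilli class, then $\{T_n^{-1}(g)T_n(f)\}\sim_\lambda h$.
\end{Theorem}

The hypothesis on $g$ means that $\re(\omega g)\ge dI_s$ a.e.\ for some $d>0$ and $|\omega|=1$. It is thus a special case of Proposition \ref{criteria}(i). We can now state our main result.

\begin{Theorem}\label{main}
Let $g\in L^1(k,s)$ be invertible a.e., with $T_n(g)$ invertible for all large $n$. Let $\mathcal F(g)$ be the set of all $f\in L^1(k,s)$ such that $g^{-1}f$ is in the Tilli class. Consider the following statements.
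\begin{itemize}
\item[\rm(a)] $g$ is regular.
\item[\rm(b)] $\{T_n^{-1}(g)(T_n(f)+E_n)\}\sim_\lambda g^{-1}f$ for every $f\in\mathcal F(g)$ and every family $\{E_n\}$ with $\|E_n\|_1=o(\nh)$.
\item[\rm(c)] $\{T_n^{-1}(g)T_n(f)\}\simlog g^{-1}f$ for every $f\in\mathcal F(g)$.
\end{itemize}
Then {\rm(a)} and {\rm(b)} are equivalent, and they imply {\rm(c)}. If $s\ge2$, or if $\log|\det g|\in L^1$, all three are equivalent. If $s=1$, then {\rm(c)} is equivalent to
\begin{equation}\label{rel}
\ell(T_n(g))-\ell(T_n(|g|))\to0\qquad\text{as }n\to\infty.
\end{equation}
\end{Theorem}

\begin{Corollary}\label{cor}
Let $f,g\in L^1(k,s)$, with $g$ invertible a.e.\ and $h=g^{-1}f$ in the Tilli class. Then $\{T_n^{-1}(g)T_n(f)\}\simlog h$ under each of the following assumptions, where $|\omega|=1$:
\begin{itemize}
\item[\rm(i)] $\re(\omega g)\ge0$ a.e.\ and $\log\det\re(\omega g)\in L^1$; for instance, $g$ is any sectorial trigonometric polynomial;
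\item[\rm(ii)] $g$ is a trigonometric polynomial and $\log^+\|T_n^{-1}(g)\|=o(\nm)$;
\item[\rm(iii)] $s=1$ and $|\arg(\omega g)|\le\alpha<\pi/2$ a.e.
\end{itemize}
\end{Corollary}

In (iii), $g$ may vanish arbitrarily fast. The proofs rest on five lemmas. The first two give sufficiency, and the other three give necessity.

Write $u_\mu(z):=\int\log|z-\lambda|\,d\mu(\lambda)$. The next lemma combines a maximum principle argument familiar from the theory of zeros of extremal polynomials (see \cite{MS}) with the use of Mergelyan's theorem introduced in this subject by Tilli \cite{Tilli99}.

\begin{Lemma}\label{pot}
Let $h$ be in the Tilli class. Suppose that $\ell(X_n-zI)\le C+\log(1+|z|)$ for all $z$ and all large $n$, and that $\limsup_n\ell(X_n-zI)\le u_{\mu_h}(z)$ for every $z\in\C$. Then $\{X_n\}\simlog h$.
\end{Lemma}
\begin{proof}
Fix a sequence of multi-indices tending to infinity. Let $\mu_n$ be the normalized eigenvalue counting measure of $X_n$, so that $\ell(X_n-zI)=u_{\mu_n}(z)$. Put $\mu:=\mu_h$ and $K:=\ER(h)$, and choose $\rho>\max_K|\lambda|$. Averaging over the circle with centre $z$ and radius $r$, and using Fatou's lemma, we get
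\begin{equation}\label{circle}
\limsup_n\int\log\max(r,|z-\lambda|)\,d\mu_n(\lambda)\le\int\log\max(r,|z-\lambda|)\,d\mu(\lambda).
\end{equation}
For $z=0$ and $r=\rho$ this says that $\int\log^+(|\lambda|/\rho)\,d\mu_n\to0$. Hence $\{\mu_n\}$ is tight, and every weak subsequential limit $\nu$ is a probability measure on $\{|\lambda|\le\rho\}$. Moreover, along the subsequence, $\int Fd\mu_n\to\int Fd\nu$ for every continuous $F$ of logarithmic growth. Indeed, such an $F$ is the sum of a compactly supported continuous function and a function dominated by a multiple of $\log^+(|\lambda|/\rho)$.

It remains to show that $\nu=\mu$. Passing to the limit in \eqref{circle} and then letting $r\to0$ gives $u_\nu\le u_\mu$ on $\C$. Thus $u_\nu-u_\mu$ is subharmonic and nonpositive on the connected open set $\C\setminus K$. On the circle $|z|=2\rho$ it is continuous and has mean zero, so it vanishes there. By the maximum principle it vanishes on all of $\C\setminus K$.

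Taking Laplacians shows that $\nu$ is supported on $K$. Expanding at infinity shows that $\int\lambda^jd\nu=\int\lambda^jd\mu$ for all $j\ge0$. Since $K$ has empty interior and connected complement, Mergelyan's theorem \cite{RudinRC} says that polynomials are dense in $C(K)$. Hence $\nu=\mu$.
\end{proof}

\begin{Lemma}\label{scalar}
Let $s=1$ and let $g\in L^1$ be nonzero a.e. For $b\in L^\infty$ put
\[
B_n(b):=T_n(|g|)^{-1/2}\,T_n(|g|b)\,T_n(|g|)^{-1/2}.
\]
Then $\|B_n(b)\|\le\|b\|_{L^\infty}$ and $\limsup_n\ell(B_n(b))\le\LL(b)$. If $\re b\ge c>0$ a.e., then $\ell(B_n(b))\to\LL(b)$.
\end{Lemma}
\begin{proof}
The norm bound follows from \eqref{rep} and the Cauchy--Schwarz inequality. Toeplitz sequences with integrable symbols are generalized locally Toeplitz (GLT) sequences. This class is closed under products, continuous functions of Hermitian sequences, and inversion when the symbol is nonzero a.e. The symbols combine accordingly and describe the singular values \cite{BGS}. Therefore $\{B_n(b)\}\sim_\sigma b$, and Lemma \ref{ui} applies. If $\re b\ge c$, then $\re B_n(b)\ge cI$, so $\Delta_\delta(B_n(b))=0$ for $\delta\le c$.
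\end{proof}

In the next three lemmas, $g$ satisfies the standing assumptions of Theorem \ref{main}. The first one exploits the well-known sensitivity of a tridiagonal matrix to an exponentially large corner entry (see \cite{TE}). The point is that the small singular values of an irregular $T_n(g)$ supply enough such entries at a negligible cost.

\begin{Lemma}\label{chains}
Suppose that $g$ is not regular, and let $h:=2\cos(x_1)I_s$. There are matrices $E_n$ with $\|E_n\|_1=o(N)$ such that $\{T_n^{-1}(g)(T_n(gh)+E_n)\}\not\sim_\lambda h$.
\end{Lemma}
\begin{proof}
Write $G:=T_n(g)$ and $H:=T_n(h)$. By Lemma \ref{ui} there are $c\in(0,1)$, a sequence of multi-indices $n\to\infty$ and numbers $\delta_n\to0$ such that $\Delta_{\delta_n}(G)\ge c$. We work along this sequence and put $E_n=0$ elsewhere.

Let $\sigma_1,\dots,\sigma_r$ be the singular values of $G$ below $\delta_n$, with orthonormal right singular vectors $y_1,\dots,y_r$. We have $r=o(N)$, because $\{G\}\sim_\sigma g$ and $g$ is invertible a.e. We also have $\sum_i\log(1/\sigma_i)\ge cN$. For large $n$ we can therefore choose integers $m_i$ with
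\[
1\le m_i\le\tfrac12\log(1/\sigma_i),\qquad cN/4\le m_1+\dots+m_r\le N .
\]
Let $J_m$ be the tridiagonal matrix of order $m$ with entries $1,0,1$. Put $J:=J_{m_1}\oplus\dots\oplus J_{m_r}\oplus J_{m_0}$, where the last block, possibly absent, brings the order to $N$.

Since $J-J_N$ has rank at most $2r$, the Hermitian matrices $J$ and $H$ have the same limiting eigenvalue distribution. Both have norm at most $2$. Matching their ordered eigenvalues gives a unitary $V$ with $\|VJV^*-H\|_1=o(N)$. We multiply $V$ on the left by a unitary matrix that differs from the identity by rank at most $2r$, chosen so that the first coordinate vector of the $i$-th block is sent to $y_i$ for $i=1,\dots,r$. The estimate $\|VJV^*-H\|_1=o(N)$ is preserved. Let $w_i$ be the image under $V$ of the last coordinate vector of the $i$-th block, and set
\[
X:=VJV^*+\sum_{i=1}^r\sigma_i^{-1}y_iw_i^*,\qquad
E_n:=GX-T_n(gh)=G(VJV^*-H)-K_n(g,h)+\sum_{i=1}^r\sigma_i^{-1}Gy_iw_i^* .
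\]
The last sum has trace-norm at most $r$. For the other two terms, write $g=g'+g''$ with $g'$ bounded and $\|g''\|_{L^1}<\eta$. The contribution of $g'$ is $o(N)$, and that of $g''$ is at most $8\eta N$. Hence $\|E_n\|_1=o(N)$.

The matrix $V^*XV$ is block diagonal. For $1\le i\le r$, its $i$-th block is $J_{m_i}$ with $\sigma_i^{-1}$ added in the upper right corner, and has characteristic polynomial $\det(zI-J_{m_i})-\sigma_i^{-1}$. If $|z|\le3$, then $|\det(zI-J_{m_i})|\le5^{m_i}<\ee^{2m_i}\le\sigma_i^{-1}$. Thus $X=G^{-1}(T_n(gh)+E_n)$ has at least $cN/4$ eigenvalues with $|z|>3$, whereas $\ER(h)=[-2,2]$.
\end{proof}

\begin{Lemma}\label{test}
Suppose that {\rm(c)} holds. If $\LL(g)>-\infty$, then $g$ is regular. If $s=1$, then \eqref{rel} holds.
\end{Lemma}
\begin{proof}
Let $\rho:=\sigma_{\min}(g)$ and take a Schur form $\rho g^{-1}=VRV^*$, so that $0<|R_{jj}|\le1$. Let $\Gamma:=\{2^{-a}\ii^b:a,b\in\mathbb Z,\ a\ge0\}$. Choose measurable $d_j$ with
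\[
1\le|d_j|<2,\qquad|\arg d_j|\le\pi/4,\qquad R_{jj}d_j\in\Gamma,
\]
and put $f:=\rho V\diag(d_1,\dots,d_s)V^*\in L^1(k,s)$. The eigenvalues of $h:=g^{-1}f$ are the numbers $R_{jj}d_j$. Thus $\ER(h)$ lies in the countable compact set $\Gamma\cup\{0\}$, and $f\in\mathcal F(g)$. Apply (c) with $F(z)=\log\max(|z|,\delta)$ and let $\delta\to0$. This gives
\begin{equation}\label{one}
\limsup_n\big[\ell(T_n(f))-\ell(T_n(g))\big]\le\int\log|\lambda|\,d\mu_h(\lambda).
\end{equation}

Suppose that $\LL(g)>-\infty$. Then $\log\rho\in L^1$, because $|\det g|\,\|g\|^{1-s}\le\rho\le\|g\|$. Since $\re f\ge2^{-1/2}\rho I_s$, the symbol $f$ is regular by Proposition \ref{criteria}. The right-hand side of \eqref{one} is $\LL(f)-\LL(g)$, so $\liminf_n\ell(T_n(g))\ge\LL(g)$. The opposite bound is in Lemma \ref{ui}.

Suppose that $s=1$. Then $|R_{11}|=|d_1|=|h|=1$, and the right-hand side of \eqref{one} is zero. By Lemma \ref{scalar}, $\ell(T_n(f))-\ell(T_n(|g|))=\ell(B_n(d_1))\to0$. Hence the difference in \eqref{rel} has nonnegative lower limit. It equals $\ell(B_n(g/|g|))\le0$, so it tends to zero.
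\end{proof}

\begin{Lemma}\label{nil}
Let $s\ge2$ and $\LL(g)=-\infty$. There is $f\in L^1(k,s)$ such that $g^{-1}f$ is nilpotent a.e.\ and $\limsup_n\ell(T_n^{-1}(g)T_n(f))=+\infty$.
\end{Lemma}
\begin{proof}
The set $\mathcal N:=\{f\in L^1(k,s):(g^{-1}f)^s=0\text{ a.e.}\}$ is closed in $L^1(k,s)$. For large $m\in\mathbb N$, let $\mathcal O_m$ consist of those $f\in\mathcal N$ such that $\ell(T_n(f))>\ell(T_n(g))+m$ for some $n$ with $\nm\ge m$. It is open in $\mathcal N$. By Baire's theorem it suffices to prove that it is dense.

Fix $f_0\in\mathcal N$ and $\epsilon>0$. By Lemma \ref{ui} we can choose $n$ with $\nm\ge m$ and $\ell(T_n(g))+m<\log\epsilon-1$. Take a singular value decomposition $g=W\Sigma V^*$. With $\mathsf e_l$ the coordinate vectors of $\C^s$ and indices taken modulo $s$, put $a_l:=W\mathsf e_l\mathsf e_{l+1}^TV^*$. Since $s\ge2$, each $g^{-1}a_l$ is nilpotent, while $a_1+\dots+a_s$ is unitary.

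Choose a grid $\{x_j\}_{j\in\Lambda_n}$ consisting of Lebesgue points of all the $a_l$. Take disjoint cubes of side $\eta$ centred at the $x_j$, and cut the $j$-th cube into $s$ congruent slabs $Q_{jl}$. Let $\psi:=a_l/(\nh\,\tau(Q_{jl}))$ on $Q_{jl}$, and $\psi:=0$ off the cubes. Then $\|\psi\|_{L^1}=s$. By \eqref{rep}, as $\eta\to0$,
\[
T_n(\psi)\to\frac1{\nh}\sum_jv(x_j)v(x_j)^*\otimes\sum_la_l(x_j),
\]
and the limit is unitary. Fix $\eta$ so small that $\ell(T_n(\psi))>-1$ and the integral of $\|f_0\|$ over the cubes is less than $\epsilon$.

For $t\in\C$, let $f_t\in\mathcal N$ equal $t\psi$ on the cubes and $f_0$ elsewhere. The polynomial $t\mapsto\det T_n(f_t)$ has degree $N$ and leading coefficient $\det T_n(\psi)$. By Cauchy's estimate, $\ell(T_n(f_t))>\log\epsilon-1$ for some $t$ with $|t|=\epsilon$. For this $t$ we have $f_t\in\mathcal O_m$ and $\|f_t-f_0\|_{L^1}\le(s+1)\epsilon$.
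\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Assume (a). Let $f\in\mathcal F(g)$, $h:=g^{-1}f$, $\|E_n\|_1=o(N)$ and $X_n:=T_n^{-1}(g)(T_n(f)+E_n)$. Then
\[
\ell(X_n-zI)=\ell(T_n(f-zg)+E_n)-\ell(T_n(g)).
\]
The last term converges to the finite number $\LL(g)$. The inequality $\ell(A)\le\log(\|A\|_1/N)$ therefore gives the first hypothesis of Lemma \ref{pot}. The second one follows from Lemma \ref{ui}:
\[
\limsup_n\ell(X_n-zI)\le\LL(f-zg)-\LL(g)=\frac1s\int\log|\det(h-zI_s)|\,d\tau=u_{\mu_h}(z).
\]
Hence $\{X_n\}\simlog h$, which proves both (b) and (c). Lemma \ref{chains} shows that (b) implies (a).

Assume (c). If $s\ge2$, then $\LL(g)>-\infty$. Otherwise the function $f$ of Lemma \ref{nil}, for which $\ER(g^{-1}f)=\{0\}$, would violate (c) with $F(z)=\log^+|z|$. Lemma \ref{test} now gives (a) whenever $s\ge2$ or $\log|\det g|\in L^1$, and it gives \eqref{rel} when $s=1$.

Finally, let $s=1$ and assume \eqref{rel}. With $\theta:=g/|g|$, this means $\ell(B_n(\theta))\to0$. If $f\in\mathcal F(g)$, then $h=f/g$ is bounded, and
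\[
\ell(T_n^{-1}(g)T_n(f)-zI)=\ell\big(B_n(\theta(h-z))\big)-\ell(B_n(\theta)).
\]
Lemma \ref{scalar} supplies both hypotheses of Lemma \ref{pot}, and (c) follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
In cases (i) and (ii), $g$ is regular by Proposition \ref{criteria}. In case (iii), $g$ is sectorial, and Lemma \ref{scalar} with $b=\omega g/|g|$ gives \eqref{rel}.
\end{proof}

\section{Localization results and number of outliers}\label{loc}

For a compact $K\subset\C$, let $Area(K)$ be its polynomial hull, that is, the union of $K$ and the bounded components of $\C\setminus K$. In the Tilli class we have $Area(\ER(h))=\ER(h)$, but no topological assumption is made in this section.

\begin{Theorem}\label{outliers}
Let $f=gh$ and $|\omega|=1$, and assume one of the following:
\begin{itemize}
\item[\rm(i)] $g,h$ are continuous and $\re(\omega g)$ is positive definite everywhere;
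\item[\rm(ii)] $g,h$ are $C^\infty$ and $\re(\omega g)\ge|q|^2I_s$, where $q$ is a scalar trigonometric polynomial that does not vanish identically on any line parallel to a coordinate axis.
\end{itemize}
Then the eigenvalues of $T_n^{-1}(g)T_n(f)$ are bounded independently of $n$. For every $\epsilon>0$, at most $C_\epsilon\nh/\nm$ of them lie at distance $\ge\epsilon$ from $Area(\ER(h))$, with $C_\epsilon$ independent of $n$.
\end{Theorem}

\begin{Remark}\label{rem}
If $g$ is a sectorial trigonometric polynomial, the inequality in (ii) holds with $q$ a small multiple of $\det\re(\omega g)$. For $k=1$ the condition on lines is then automatic, so smoothness of $h$ is enough for a bounded number of outliers.

The order $\nh/\nm$ cannot be lowered. For $g=I_2$ and $f=\left(\begin{smallmatrix}0&\ee^{\ii x_1}\\ \ee^{-\ii x_1}&0\end{smallmatrix}\right)$ we have $\ER(h)=\{-1,1\}$, while $0$ is an eigenvalue of $T_n(f)$ of multiplicity $2\nh/n_1$.
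\end{Remark}

In case (ii) the spectral norms of the preconditioned matrices may diverge, so we change the norm. Weighted spaces are a classical device for symbols with zeros \cite{BoS}; our weight is the distance to the boundary of $\Lambda_n$. Put
\[
d_j:=\min_t\min(j_t,\,n_t+1-j_t),\qquad D:=\diag(d_j)_{j\in\Lambda_n}\otimes I_s .
\]
At most $2kr\,\nh/\nm$ indices $j$ satisfy $d_j\le r$. The following estimate is of Hardy type.

\begin{Lemma}\label{hardy}
Under {\rm(ii)}, there is $M\in\mathbb N$ such that $\sup_n\|D^{-M}T_n^{-1}(g)D^{-M}\|<\infty$.
\end{Lemma}
\begin{proof}
Let $m$ be twice the largest degree of $q$ in a single variable, and let $M:=m+2$. Write $x=(x_1,x')$ and $\zeta=\ee^{\ii x_1}$. Reflecting zeros in the unit circle, we obtain for each fixed $x'$
\[
|q(x_1,x')|=\gamma(x')\prod_{i=1}^m|1-\alpha_i\zeta|,\qquad|\alpha_i|\le1 .
\]
Here $\gamma(x')\ge2^{-m}\max_{x_1}|q(x_1,x')|\ge\gamma_0>0$, by the hypothesis on $q$ and compactness.

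Let $u\in\C^N$ and write $U=\sum_{t=1}^{n_1}U_t(x')\zeta^t$. The coefficient of $\zeta^l$ in $\prod_i(1-\alpha_i\zeta)^{-1}$ has modulus at most $(l+1)^m$. Express $U$ as the product of this series and $U\prod_i(1-\alpha_i\zeta)$. The Cauchy--Schwarz inequality and Parseval's identity give
\[
\|U_t(x')\|^2\le t^{2m+1}\gamma_0^{-2}\,\frac1{2\pi}\int_{-\pi}^\pi|q|^2\|U\|^2dx_1 .
\]
Multiplying by $t^{-2M}$, summing over $t$ and integrating over $x'$, we find $\sum_jj_1^{-2M}\|u_j\|^2\le C\int|q|^2\|U\|^2d\tau$. The same argument applies to each of the $2k$ faces of $\Lambda_n$. Adding the estimates and using \eqref{rep},
\[
\|D^{-M}u\|^2\le C'\int|q|^2\|U\|^2d\tau\le C'\re\big(\omega\,u^*T_n(g)u\big).
\]
Thus $\re(\omega D^MT_n(g)D^M)\ge I/C'$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{outliers}]
In case (i), let $M:=0$, let $\mathcal A$ be the algebra of continuous symbols, and put $\|a\|_{\mathcal A}:=\max\|a\|$. In case (ii), take $M$ from Lemma \ref{hardy}, let $\mathcal A$ be the algebra of $C^\infty$ symbols, and put $\|a\|_{\mathcal A}:=\sum_j(1+|j|)^M\|\widehat a_j\|$, where $|j|:=\max_t|j_t|$. Define $\|A\|_D:=\|D^{-M}AD^M\|$. In both cases
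\[
\|T_n(a)\|_D\le\|a\|_{\mathcal A}.
\]
In case (ii) this follows from $d_j/d_i\le1+|i-j|$ and Schur's test.

Call a family $\{Y_n\}$ \emph{negligible} if it is bounded in $\|\cdot\|_D$ and, for every $\eta>0$, each $Y_n$ is the sum of a matrix with $\|\cdot\|_D\le\eta$ and a matrix of rank at most $C_\eta\nh/\nm$. These families form an ideal in the algebra of families bounded in $\|\cdot\|_D$. Let $X_n:=T_n^{-1}(g)T_n(f)$. We claim that
\begin{equation}\label{negl}
K_n(a,b)\quad(a,b\in\mathcal A)\qquad\text{and}\qquad X_n-T_n(h)=T_n^{-1}(g)K_n(g,h)\qquad\text{are negligible.}
\end{equation}
The $(i,j)$ block of $K_n(a,b)$ is $\sum_{l\notin\Lambda_n}\widehat a_{i-l}\widehat b_{l-j}$. In this sum $|i-l|\ge d_i$ and $|l-j|\ge d_j$.

In case (i), if $a$ is a trigonometric polynomial of degree at most $r$ in each variable, only the block rows with $d_i\le r$ can be nonzero. The claim follows by uniform approximation of $a$, since $\|T_n^{-1}(g)\|$ is bounded.

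In case (ii), Schur's test applied to the two factors gives
\[
\|D^{M+1}K_n(a,b)D^{M+1}\|\le\Big(\sum_j|j|^{M+1}\|\widehat a_j\|\Big)\Big(\sum_j|j|^{M+1}\|\widehat b_j\|\Big).
\]
Together with Lemma \ref{hardy}, this shows that both $D^{-M}K_n(a,b)D^M$ and $D^{-M}T_n^{-1}(g)K_n(g,h)D^M$ have the form $Z_nD^{-1}$ with $\sup_n\|Z_n\|<\infty$. Splitting $D^{-1}$ according to whether $d_j$ is below or above a large threshold proves \eqref{negl}.

By \eqref{negl}, $\|X_n\|_D$ is bounded, and hence so are the eigenvalues of $X_n$. By induction on the degree, $P(X_n)-T_n(P(h))$ is negligible for every polynomial $P$.

Fix $z_0\notin Area(\ER(h))$. Runge's theorem gives a polynomial $P_0$ with $\max_{\ER(h)}|P_0|<1<|P_0(z_0)|$. Since $h$ is continuous, the spectral radius of $a(x):=P_0(h(x))$ is less than some $\vartheta<1$ for all $x$. Cauchy's formula yields $\max\|a^m\|=O(\vartheta^m)$. In case (ii), Leibniz's rule shows that the derivatives of $a^m$ of any fixed order $l$ are $O(m^l\vartheta^m)$. In both cases we can therefore fix $m$ with $\|a^m\|_{\mathcal A}\le1/4$.

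With $P:=P_0^m$, the matrix $D^{-M}P(X_n)D^M$ then has norm at most a constant $B\ge1$, and at most $r\le C\nh/\nm$ of its singular values exceed $1/2$. We conclude with Weyl's product inequality, as in \cite{SBG}. If $L\ge r$ eigenvalues of $X_n$ lie in the neighbourhood $\{|P_0|>1\}$ of $z_0$, then $1\le B^r2^{r-L}$, that is, $L\le r(1+\log_2B)$. The spectra lie in a fixed closed disk, and finitely many such neighbourhoods cover the part of this disk at distance $\ge\epsilon$ from $Area(\ER(h))$.
\end{proof}

\section{Some applications and examples}\label{app}

The test cases of \cite[Section 4]{DGMSS} have $s=2$, $f=QAQ^T$ and $g=QBQ^T$, where $Q(x)$ is a plane rotation through the angle $x_1+\dots+x_k$. Cases 3, 4 and 6 were not covered by Theorem \ref{old}, because $g$ is singular somewhere. (Neither was Case 2, whose symbol is not integrable; it is also outside our setting.)

\subsection{Univariate examples}

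\begin{Example}
In Case 3 of \cite{DGMSS},
\[
A=\diag\big((1-\ee^{\ii x})(1+x^2/\pi^2),\,2+\cos x\big),\qquad B=\diag(1-\ee^{\ii x},1).
\]
In Case 4,
\[
A=\begin{pmatrix}(1-\ee^{\ii x})(3+\sin^2x)&0\\x&1+\cos x\end{pmatrix},\qquad B=\diag(1-\ee^{\ii x},1+\cos x).
\]
In both cases $g$ is a sectorial trigonometric polynomial, and $\ER(h)$ is $[1,3]$ and $\{1\}\cup[3,4]$, respectively. Corollary \ref{cor}(i) gives $\{T_n^{-1}(g)T_n(f)\}\simlog h$. In Case 4 the function $h$ is not integrable, since $B^{-1}A$ has the entry $x/(1+\cos x)$.
\end{Example}

\begin{Example}
For an integer $m\ge2$, the symbol $g=(1-\ee^{\ii x})^m$ is not sectorial. However, $\|T_n^{-1}(g)\|\le n^m$, so Corollary \ref{cor}(ii) applies to every $f\in\mathcal F(g)$.

The symbol $g=\ee^{-1/|x|}$ is not regular, but it falls under Corollary \ref{cor}(iii). It satisfies (c) and not (b), so the distinction between $s=1$ and $s\ge2$ in Theorem \ref{main} is genuine.
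\end{Example}

\subsection{2-level examples}

\begin{Example}
Put $c:=\cos x_1+\cos x_2$ and $w:=\ee^{\ii x_1}+\ee^{\ii x_2}$. In Case 5 of \cite{DGMSS} we have $A=\diag(3\ii+c,10+2w)$ and $B=\diag(1,10+2w)$, and Theorem \ref{outliers}(i) applies.

In Case 6 we have $A=\diag(1-w/2,10+c)$ and $B=\diag(1-w/2,1)$. Here $h$ is a trigonometric polynomial with $\ER(h)=\{1\}\cup[8,12]$, and $\det\re g=1-c/2$ vanishes only at the origin. Corollary \ref{cor}(i) gives the distribution, and Theorem \ref{outliers}(ii) applies by Remark \ref{rem}.

In both cases the spectra are uniformly bounded, and for $n_1=n_2$ there are $O(\sqrt{\nh})$ eigenvalues outside any fixed neighbourhood of $\ER(h)$. This is the order found numerically in \cite{DGMSS}.
\end{Example}

\begin{Example}\label{counter}
Sectoriality does not suffice even for the plain relation $\sim_\lambda$ without perturbations. Let $\chi$ be the indicator function of $(0,\pi)$, and put
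\[
g_0(x_1):=\begin{pmatrix}0&\ee^{\ii x_1}\\-\ee^{-\ii x_1}&0\end{pmatrix},\qquad g:=\chi(x_2)g_0(x_1)+(1-\chi(x_2))I_2,\qquad h:=2\cos(x_1)I_2,\qquad f:=gh .
\]
The symbol $g$ is unitary, and it is sectorial because $\re g=(1-\chi(x_2))I_2$. Also $\ER(h)=[-2,2]$. Diagonalizing $T_{n_2}(\chi)$, we see that the pencil $T_n(f)-zT_n(g)$ is unitarily similar to the direct sum of the pencils
\[
M_t(z):=t\,T_{n_1}\big(g_0(h-zI_2)\big)+(1-t)\,T_{n_1}(h-zI_2),
\]
where $t\in[0,1]$ runs over the eigenvalues of $T_{n_2}(\chi)$.

The matrices $T_{n_1}(\ee^{\pm\ii x}(2\cos x-z))$ are triangular with unit diagonal, so $|\det M_1(z)|=1$ for every $z$. By continuity, for each $n_1$ there is $\eta>0$ such that $M_t(z)$ is invertible whenever $t>1-\eta$ and $|z|\le n_1$. Since $\{T_{n_2}(\chi)\}\sim_\lambda\chi$, at least a third of the values $t$ exceed $1-\eta$ when $n_2$ is large enough. Hence, along a suitable sequence $n\to\infty$, at least a third of the eigenvalues of $T_n^{-1}(g)T_n(f)$ tend to infinity.
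\end{Example}

To sum up, when $g^{-1}f$ is in the Tilli class, a single determinant limit for the preconditioner yields the spectral distribution for integrable symbols. That limit is exactly what the stable form (b) of the conclusion requires, and for $s\ge2$ also the logarithmic form (c). We have not characterized the preconditioners for which only the unperturbed relation $\sim_\lambda$ holds for all $f\in\mathcal F(g)$. The examples show that this class is strictly larger than the regular one when $s=1$, and that in general it does not contain all sectorial symbols.

\end{document}
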